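# Adaptive Submodular Maximization with Small Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit algorithms for adaptive submodular maximization are measured against the greedy policy, because improving on its ratio $1-1/e$ is NP-hard. But NP-hardness limits a single computation, and a learner can spread its work over any number of episodes. In the non-adaptive problem, a learner with little time and memory per episode does eventually find the optimum. We ask whether such a learner can eventually beat the greedy ratio in the adaptive problem, and prove that it cannot if exponentially hard one-way functions exist. We construct maximum coverage problems with independent Bernoulli states in which the optimal policy covers almost everything, while no policy computed by a polynomial-size circuit covers more than $1-1/e+\varepsilon$. This holds even when the model is known and the circuit is chosen with unlimited computation.

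## 1 Introduction

In adaptive submodular maximization [13], a policy picks $K$ items one at a time and sees the random state of each item that it picks. Gabillon *et al.* [12] introduced the bandit version, in which the states are independent with unknown means and the problem is played for $n$ episodes. Their algorithm OASM keeps one estimate per item, never represents a value function, and has $O(\log n)$ regret with respect to the greedy policy. The greedy policy is the benchmark because the optimal one is hard to compute.

This justification weakens as $n$ grows. Suppose that all states are deterministic, as they are in the proof that $1-1/e$ cannot be improved [10]. A learner can then examine one candidate set per episode and play the best set found so far. It is as cheap as OASM, and its regret with respect to the *optimum* is bounded independently of $n$. This works because a good set is short to write down, however long it takes to find. A policy is a decision tree of depth $K$. So the long-run question is whether a policy that beats the greedy ratio can always be stored and executed.

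We answer this question with three results. First, under a cryptographic assumption, no polynomial-size policy improves on $1-1/e$ in the worst case. This holds for coverage functions given by an explicit list of sets, in exactly the model of [12]. In fact, the greedy guarantee $1-e^{-k/K}$ is optimal for every number of steps $k$ at once. Second, every learner that executes such policies has linear $\alpha$-regret for each $\alpha>1-1/e$, at all horizons, even with unlimited computation between episodes. Third, the barrier disappears if the benchmark is non-adaptive, or if the learner has either exponential memory or exponential time within an episode.

## 2 Stochastic Maximum Coverage

An instance consists of a finite universe $U$, sets $S_1,\dots,S_L\subseteq U$, rational probabilities $p_1,\dots,p_L$, and a budget $K\le L$. Its *size* $N$ is the length of this description, with the sets written as an incidence matrix. The state $\phi\in\{-1,1\}^L$ has independent entries, and item $i$ is *active*, $\phi[i]=1$, with probability $p_i$. The reward for a set of items $A$ is:

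$$f(A,\phi)=\frac{1}{|U|}\Big|\bigcup_{i\in A:\ \phi[i]=1}S_i\Big|. \tag{1}$$

Up to scaling, this is the form of the objective in the preference elicitation problem of [12].

A policy learns the state of an item when it chooses that item. Choosing an item again wastes a step. We write $V_k(\pi)$ for the expected reward of policy $\pi$ after $k$ steps, and $V^*=\max_\pi V_K(\pi)$. Randomization does not increase this maximum.

Given observations $\mathbf y$, let $\bar g_i(\mathbf y)$ be the fraction of $U$ that lies in $S_i$ and is still uncovered. The greedy policy $\pi^g$ chooses the remaining item that maximizes $p_i\bar g_i(\mathbf y)$. Since $f$ is adaptive monotone and adaptive submodular, the guarantee of Golovin and Krause [13] applies:

$$V_k(\pi^g)\ge(1-e^{-k/K})\,V^*. \tag{2}$$

## 3 Small Policies in Bandit Setting

### 3.1 Model

A policy has *size* at most $T$ if its next item is computed by a Boolean circuit with at most $T$ gates and inputs. The circuit reads the list of items chosen so far, their states, and a random string drawn at the start of the episode. It may depend on the instance in any way.

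A learner executes a policy $\pi^t$ in episode $t$, with a fresh state in each episode. Its regret with respect to the greedy policy and its $\alpha$-regret are:

$$R(n)=\sum_{t=1}^n\mathbb E\big[V_K(\pi^g)-V_K(\pi^t)\big],\qquad R_\alpha(n)=\sum_{t=1}^n\mathbb E\big[\alpha V^*-V_K(\pi^t)\big]. \tag{3}$$

We call the learner *$c$-bounded* if $\pi^t$ always has size at most $N^c$. Such a learner may know $p$, and may use unlimited time and memory between episodes.

Any algorithm whose memory and time per episode are polynomial in $N$ is $c$-bounded for some $c$. So is OASM, although its counters grow with $t$. Within an episode it maximizes $u_i\bar g_i(\mathbf y)$ for a fixed vector $u$. This product takes at most $L(|U|+1)$ values, and a circuit only needs to store their order.

Our assumption is that exponentially hard one-way functions exist.

**Assumption 1.** *There are $\gamma\in(0,1)$ and a polynomial-time, length-preserving function $F$ such that, for all large $\lambda$ and uniform $X\in\{0,1\}^\lambda$, every circuit of size at most $2^{\gamma\lambda}$ finds a preimage of $F(X)$ with probability at most $2^{-\gamma\lambda}$.*

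Some unproved assumption is needed. An optimal policy can be evaluated in polynomial space (Appendix B), so it has polynomial size if $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.

### 3.2 Construction

In our instance, the names of the active items that a policy finds spell out random puzzles. The policy can keep its sets disjoint only by solving these puzzles and recording the solutions in its later choices. The difficulty is that a policy may choose items in any order, ignore most of the instance, or proceed as if an inactive item were active. To reach $1-1/e$, we arrange that every part of non-negligible weight contains a puzzle, its solution, and a proof that the solution is correct.

**Puzzles.** By Lemma 1 in Appendix A, there are $\beta\in(0,1)$ and an efficiently checkable relation between *puzzles* $z\in\{0,1\}^m$ and *solutions* $x\in\{0,1\}^m$ with two properties. At most a $2^{-\beta m}$ fraction of puzzles have no solution. Circuits of size $2^{\beta m}$ solve at most a $2^{-\beta m}$ fraction.

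Fix $\varepsilon\in(0,1)$ and $c\ge1$. Let $H\ge8$ be a large integer that depends only on $\varepsilon$, and set:

$$\delta=H^{-2},\quad \Lambda=H^3,\quad C=\lceil 2(c+3)/\beta\rceil,\quad \ell=m/C,\quad \ell'=\lfloor\beta\ell/2\rfloor. \tag{4}$$

We let $m\to\infty$ through multiples of $C$. Constants, including the degree of $\mathrm{poly}(m)$, may depend on everything except $m$.

**Tests.** A *test* verifies a statement about several strings with the help of two provers. It draws uniform coins from a set of size $\mathrm{poly}(m)$ and sends one query to each prover. It then decides from the coins, the two answers, and one *digest* of each string. A digest is a function of that string and the coins. An answer may depend on all the strings, but only on the prover's own query. Answers and digests have constant length.

The test has *error* $\eta$ if the provers can make it always accept a true statement, and cannot make it accept a false one with probability above $\eta$. Lemma 2 supplies tests with any constant error.

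**The game.** Players are arranged in $D=2/\delta$ *stages*. Stage $s$ has $W_s$ players, defined recursively by:

$$M_s=\sum_{a<s}\binom{W_a}{C},\qquad d_s=\lceil4C(M_s+1)/\beta\rceil,\qquad W_s=d_s/\delta. \tag{5}$$

A player $j$ in stage $s$ has *weight* $w_j=1/(DW_s)$, so the weights sum to one. Each player holds a *nonce* in $\{0,1\}^\ell$ and a *share* in $\mathrm{GF}(2^{\ell'})$. A *team* is a set of $C$ players from one stage. Its puzzle is the concatenation of their nonces.

A *table* for stage $s$ has one $m$-bit entry for each of the $M_s$ teams in earlier stages. For large $m$ we have $d_s\ell'\ge M_sm$. So a table, padded with zeros, can be read as a polynomial of degree below $d_s$ over $\mathrm{GF}(2^{\ell'})$. Its values at $W_s$ fixed distinct points give one share per player of stage $s$. Conversely, arbitrary shares of any $d_s$ players of stage $s$ determine a table, by interpolating and dropping the padding.

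A *check* consists of a team $P$ in stage $a$, a set $B$ of $d_b$ players in stage $b$, and two players in stage $s$, where $a<b<s$. Its statement is:

> The entry for $P$ in the table interpolated from the shares of $B$ solves the puzzle of $P$.

The number $\Gamma$ of checks is constant. Each check runs a test of its statement, with independent coins and with its last two players as provers. The error of the test is:

$$\eta=\delta\,/\,\big(\Gamma\Lambda^{C+d_D+2}\big). \tag{6}$$

Let $\omega_s$ collect the coins of the checks whose provers are in stage $s$, and let $\omega=(\omega_1,\dots,\omega_D)$. For a player $j$ in stage $s$:

- The *question* $q_j(\omega)$ consists of $\omega_1,\dots,\omega_{s-1}$ and the queries sent to $j$.
- A *reply* $r$ consists of a nonce, a share, and an answer to each of these queries.
- The *summary* $\chi_j(\omega,r)$ consists of those answers and the digests of the nonce or share in all checks with $j\in P\cup B$. It has constant length.

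A *transcript* $\sigma$ assigns to each player $j$ an arbitrary string $\sigma[j]$ of the length of its summary. It is *accepted at $\omega$* if all tests accept when they read their answers and digests from $\sigma$.

**Slots.** We play the game on $H$ *levels*, with independent coins $\rho=(\omega^1,\dots,\omega^H)$. Level $h$ has a separate *copy* of the game for each prefix $\omega^{<h}$. A *slot* $v=(h,\omega^{<h},j,q)$ is a copy, a player, and a possible question to that player. The coins $\rho$ *call* $v$ if they begin with $\omega^{<h}$ and $q_j(\omega^h)=q$. Define:

$$\mu_v=\frac{w_j}{H}\Pr_\rho[\rho\text{ calls }v]. \tag{7}$$

There are $\mathrm{poly}(m)$ slots, $\sum_v\mu_v=1$, and $1/\mathrm{poly}(m)\le\mu_v\le1/H$.

**Universe.** A *node* $u=(h,\sigma^{<h},j,\chi)$ consists of a level, transcripts $\sigma^1,\dots,\sigma^{h-1}$, a player, and a string $\chi$ of the length of that player's summary. Its weight is $w_u=w_j$. Its *ancestors* are the nodes $(h',\sigma^{<h'},j',\sigma^{h'}[j'])$, for all $h'<h$ and all players $j'$. We mark each node independently with probability $\theta_{h,j}$, where:

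$$Q_1=1,\qquad\theta_{h,j}=\frac{w_j}{HQ_h},\qquad Q_{h+1}=Q_h\prod_j(1-\theta_{h,j}). \tag{8}$$

By induction, $Q_{h+1}\ge Q_h-1/H$. Hence $HQ_h\ge H-h+1$ and $\theta_{h,j}\le w_j$. A node $u$ *fires* if it is marked and none of its ancestors is. This has probability $\theta_{h,j}Q_h=w_u/H$.

The number of nodes is constant and each $\theta_{h,j}$ is a rational constant. So the marks can be generated from a uniform seed in a set of constant size. The universe $U$ is the set of all pairs $(\rho,\text{seed})$.

**Items.** An item $(v,\sigma^{<h},r)$ consists of a slot $v=(h,\omega^{<h},j,q)$, transcripts such that $\sigma^{h'}$ is accepted at $\omega^{h'}$ for all $h'<h$, and a reply $r$ of player $j$. It covers $(\rho,\text{seed})$ if $\rho$ calls $v$ and the node

$$\big(h,\ \sigma^{<h},\ j,\ \chi_j(\omega^h,r)\big) \tag{9}$$

fires. Each item of slot $v$ is active with probability $p_v$, where:

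$$K_0=2^\ell/m,\qquad p_v=\frac1{K_0\mu_v},\qquad K=\lceil(1+H^{-1/3})K_0\rceil. \tag{10}$$

A *row* is a set of $2^\ell$ items that differ only in their nonce. There are at most $\mathrm{poly}(m)2^{\ell'}$ rows. For large $m$:

$$m\le2^\ell p_v\le\mathrm{poly}(m),\qquad|U|\le\mathrm{poly}(m),\qquad K\le2^\ell\le L\le N\le2^{2\ell}. \tag{11}$$

### 3.3 Analysis

**Theorem 1.** *Suppose that Assumption 1 holds. For all $\varepsilon\in(0,1)$ and $c\ge1$, there are instances of arbitrarily large size $N$, with $|U|$ polylogarithmic in $N$, such that $V^*\ge1-\varepsilon$ and:*

$$V_k(\pi)\le1-e^{-k/K}+\varepsilon \tag{12}$$

*for every $k$ and every policy $\pi$ of size at most $N^c$.*

*Proof.* We show in turn that an unrestricted policy covers almost everything, that a small policy solves no puzzle, and that a policy that solves no puzzle obeys Equation 12.

**Step 1: an unrestricted policy.** We first ignore the budget. The policy visits the copies in order of level, and records one reply for each slot of a copy that it processes. On reaching copy $(h,\omega^{<h})$, it computes the transcripts $\sigma^1,\sigma^2,\dots$ that its recorded replies produce at $\omega^1,\dots,\omega^{h-1}$. If one of them is rejected, it skips the copy. Otherwise it processes the slots stage by stage.

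Consider a slot of player $j$ in stage $s$. Its question contains the coins of all earlier stages. These coins determine the questions of the earlier players, and hence their recorded nonces and shares. The policy forms the table that holds the lexicographically first solution of each earlier team's puzzle, or zeros if there is none. It gives $j$ its share of this table. It answers the queries of $j$ as the successful provers do when the statement is true, and arbitrarily otherwise.

Together with $\sigma^{<h}$, these choices fix a row. The policy tries the items of the row in uniformly random order until one is active, and records the reply of that item. If none is active, it records the reply of the first.

By symmetry, every recorded nonce is uniform given the past. Fix $\rho$. With probability $1-O(2^{-\beta m})$, all the puzzles met along $\rho$ are solvable, and then all $H$ transcripts are accepted. By Equation 11, the probability that some visited row has no active item is at most $\mathrm{poly}(m)e^{-m}$.

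Outside these failures, the active chosen items in the slots called by $\rho$ give the nodes $(h,\sigma^{<h},j,\sigma^h[j])$ for all $h$ and $j$. This family contains all ancestors of its members. So some member fires whenever some member is marked, which has probability $1-Q_{H+1}$. For $y_h=HQ_h$, Equation 8 gives:

$$y_{h+1}\le y_he^{-1/y_h}\le y_h-1+\frac1{2y_h}\le y_h-1+\frac1{2(H-h+1)}.$$

Summing from $y_1=H$ yields $Q_{H+1}\le(1+\ln H)/(2H)$.

The number of steps is stochastically dominated by a sum of independent geometric variables with parameters $p_v$. This sum has mean $K_0$ and variance at most $K_0^2\sum_v\mu_v^2\le K_0^2/H$. By Chebyshev's inequality, it exceeds $K$ with probability at most $H^{-1/3}$. Stopping the policy after $K$ steps therefore gives:

$$V^*\ge1-\frac{1+\ln H}{2H}-H^{-1/3}-o(1). \tag{13}$$

**Step 2: small policies solve no puzzle.** Let $\pi$ have size at most $N^c$. We may assume that $k\le K\ln(1/\varepsilon)$, since Equation 12 is trivial otherwise. In particular, $k\le N$ for large $m$.

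Run $\pi$ for $k$ steps, and let $n_v$ be the number of distinct active items that it chooses in slot $v$. Call $v$ *crowded* if $n_v>\Lambda$. The *list* of an uncrowded slot holds the replies of these items, and the list of a crowded slot is empty. The lists of a copy are *solving* if, for some $\omega$ and some check, the statement of the check can be made true by giving each $j\in P\cup B$ a reply listed for the question $q_j(\omega)$. Let $\mathcal E$ be the event that the lists of some copy are solving.

Let $\mathcal X$ be the set of all entries of all tables that can be interpolated from listed replies. There are $\mathrm{poly}(m)$ listed replies and each table uses a constant number of them, so $|\mathcal X|\le\mathrm{poly}(m)$. If $\mathcal E$ occurs, there are $C$ distinct rows and a puzzle $z=(z_1,\dots,z_C)$ such that $\mathcal X$ contains a solution of $z$ and the following event holds:

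$$\mathcal A_z=\{\text{for every }i,\text{ the item with nonce }z_i\text{ in the }i\text{-th row is active}\}.$$

Fix the rows, and let their slots be $v_1,\dots,v_C$. The probability that such a $z$ exists is at most:

$$\sum_z\Pr[\mathcal A_z]\Pr[\mathcal X\text{ solves }z\mid\mathcal A_z]=\prod_{i=1}^C(2^\ell p_{v_i})\cdot\mathbb E_z\Pr[\mathcal X\text{ solves }z\mid\mathcal A_z], \tag{14}$$

where $z$ is uniform on the right.

The last factor is the success probability of a puzzle solver. Given $z$, the solver declares the $C$ items in $\mathcal A_z$ active and samples all other states. By independence, this is exactly the conditional distribution of $\phi$. It then runs $\pi$ and searches $\mathcal X$ for a solution. By averaging, we can fix the sampled states and the random string of $\pi$ without lowering the success probability. The result is a circuit of size at most:

$$kN^c+N^2\,\mathrm{poly}(m)\le N^{c+3}\le2^{2\ell(c+3)}\le2^{\beta m}.$$

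So Equation 14 is at most $\mathrm{poly}(m)2^{-\beta m}$ by Lemma 1. A union bound over the rows gives:

$$\Pr[\mathcal E]\le\mathrm{poly}(m)\,2^{C\ell'}2^{-\beta m}\le\mathrm{poly}(m)\,2^{-\beta m/2}=o(1). \tag{15}$$

**Step 3: the reward when no puzzle is solved.** Let $Z=\sum_v\mu_vn_v$. Given the past, choosing a new item in slot $v$ increases $Z$ by $p_v\mu_v=1/K_0$ in expectation. Hence $\mathbb E[Z]\le k/K_0$.

Fix the outcome of the episode and draw $\rho$. Let $\mathcal S(\rho)$ be the set of nodes (Equation 9) of the active chosen items whose slots are called by $\rho$. The reward is the probability, over $\rho$ and the seed, that some node of $\mathcal S(\rho)$ fires. By Equation 7:

$$\mathbb E_\rho\sum_{u\in\mathcal S(\rho)}w_u\le HZ. \tag{16}$$

Now suppose that the outcome is outside $\mathcal E$. In a given copy, say that a transcript $\sigma$ *matches* player $j$ at $\omega$ if $\sigma[j]=\chi_j(\omega,r)$ for some reply $r$ listed for the question $q_j(\omega)$. We discard two kinds of $\rho$.

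1. On some level $h$, in the copy $(h,\omega^{<h})$, a transcript accepted at $\omega^h$ matches players of total weight above $2\delta$. By Lemma 3, this has probability at most $H\delta=1/H$.
2. The players of the crowded slots called by $\rho$ have total weight above $1/H$, summed over levels. The expected weight is $H\sum_{v\text{ crowded}}\mu_v\le HZ/\Lambda$. So this has probability at most $Z/H$.

Take any other $\rho$ and any node $(h,\sigma^{<h},j,\chi)\in\mathcal S(\rho)$. By the definition of items, each $\sigma^{h'}$ is accepted at $\omega^{h'}$. If the ancestor for level $h'$ and player $j'$ belongs to $\mathcal S(\rho)$, then either the corresponding called slot is crowded or $\sigma^{h'}$ matches $j'$. So the ancestors in $\mathcal S(\rho)$ have total weight at most $1/H+2\delta H=3/H$.

This is the condition of Lemma 4, which bounds the probability that some node fires by $1-\exp(-\sum_{u\in\mathcal S(\rho)}w_u/(H-4))$. The bound is non-negative and concave in the total weight. We average over $\rho$ and the outcome, count every discarded case as a reward of one, and apply Jensen's inequality with Equation 16:

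$$V_k(\pi)\le1-\exp\Big(-\frac{k/K_0}{1-4/H}\Big)+\frac{1+k/K_0}{H}+\Pr[\mathcal E]. \tag{17}$$

Here $k/K_0=(1+H^{-1/3}+o(1))\,k/K$ and $k/K\le\ln(1/\varepsilon)$. The theorem follows from Equations 13, 15, and 17 by taking first $H$ and then $m$ large. ∎

**Corollary 1.** *On the instances of Theorem 1, every $c$-bounded learner satisfies, for all $n$ and all $\alpha\in[0,1]$:*

$$R(n)\ge-2\varepsilon n,\qquad R_\alpha(n)\ge\big(\alpha-(1-1/e)-2\varepsilon\big)\,n. \tag{18}$$

*Proof.* Theorem 1 gives $V_K(\pi^t)\le1-1/e+\varepsilon$ in every episode, and $\alpha V^*\ge\alpha-\varepsilon$. Equation 2 gives $V_K(\pi^g)\ge1-1/e-\varepsilon$. ∎

### 3.4 Discussion of Theoretical Results

The constant $1-1/e$ is exact. OASM executes polynomial-size policies and has $R_{1-1/e}(n)\le R(n)=O(\log n)$ when the greedy choices are unique [12]. For every $\alpha<1-1/e$, learners that play fixed sets have sublinear $\alpha$-regret on all instances [2, 15]. Corollary 1 excludes every larger ratio. On our instances, no $c$-bounded learner gains more than $2\varepsilon$ per episode over the greedy policy, although the optimal policy gains nearly $1/e$.

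The theorem also strengthens the adaptivity gap. Asadpour and Nazerzadeh [4] showed that the best fixed set achieves a fraction $1-1/e$ of $V^*$, and no more in the worst case. Their tight example is solved almost perfectly by a simple adaptive rule. By Theorem 1, the entire gap remains when fixed sets are replaced by arbitrary polynomial-size circuits. These include OASM with any vector of indices, lookahead of constant depth, and any value function approximation that a polynomial-size circuit can evaluate.

Finally, the barrier needs adaptivity, limited time, and limited memory together. Proposition 1 in Appendix B shows that a learner reaches its optimum in the limit when any one of the three is removed.

## 4 Related Work

Agarwal *et al.* [2] gave a general reduction from learning with semi-bandit feedback to offline stochastic optimization. Hu and Ghuge [15] improved the resulting approximate regret for our problem to $\tilde O(\sqrt{Ln})$. Tajdini *et al.* [19] studied regret against greedy benchmarks in the non-adaptive setting. These results concern the rate at which a given benchmark is approached. Ours determines which ratios can be approached at all.

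Feige [10] proved that beating $1-1/e$ in maximum coverage is NP-hard. His instances have optimal solutions of $K\log L$ bits, so they give no bound on policy size. Golovin and Krause [13] proved much stronger inapproximability, but for problems that are not adaptive submodular. Allender *et al.* [3] and Liberatore [17] showed, under complexity assumptions, that factored MDPs need not have good succinct policies. Those models can encode a computation in their transitions. Our problem has independent states, no constraint on the order of actions, and a small policy that is within a constant of optimal. Feige and Jozeph [11] studied hardness after unlimited preprocessing when the late part of the input is adversarial.

The closest work is that of Drucker [9]. From exponential average-case hardness in NP, he constructed constraint satisfaction problems in which small circuits cannot respond near-optimally to a random partial assignment. We borrow his idea of combining exponential hardness with proofs of proximity [5, 8]. His gap is a small unspecified constant, and the random assignment is handed to the circuit. We obtain the tight constant in a problem where the policy chooses which randomness to see. His lower bound on circuit size is stronger than ours, and the assumptions differ.

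Several other ingredients have precedents. Our nodes are a sequential analogue of Feige's partition systems [10]. Rows of rarely active items appear in the example of [4]. Placing a test inside every dense set of players follows the multilayered PCP of [7], and digests of separately held inputs are in the spirit of distributed PCPs [1]. Lemma 1 adapts the hashing argument of Impagliazzo and Levin [16].

## 5 Conclusions

We asked whether unlimited episodes allow a learner with limited time and memory to beat the greedy ratio in adaptive submodular maximization. Under Assumption 1 they do not, even for coverage with independent states, because every substantially better policy may be too large to execute. This justifies the greedy benchmark at all horizons.

The result has three limitations. It uses exponential hardness, and we do not know if ordinary one-way functions suffice. It excludes every polynomial size, but does not show that exponential size is needed. Finally, our items are active with probabilities that are polynomially small in $N$. We leave open whether small policies can beat $1-1/e$ when all $p_i$ are bounded away from zero, as they can when all $p_i=1$.

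## A Technical Lemmas

**Lemma 1.** *Under Assumption 1, let $\beta=\gamma^2/200$. For all large $m$, there is a relation between puzzles and solutions in $\{0,1\}^m$, decided by a circuit of size $\mathrm{poly}(m)$, such that:*

*(i) at most a $2^{-\beta m}$ fraction of puzzles have no solution;*

*(ii) every circuit of size at most $2^{\beta m}$ solves at most a $2^{-\beta m}$ fraction of puzzles.*

*Proof.* The notation in this proof is local. Let $\lambda=\lfloor m/4\rfloor$, let $X$ be uniform in $\{0,1\}^\lambda$, and let $\nu(w)=\Pr[F(X)=w]$. A circuit that always outputs a fixed preimage of $w$ shows that $\nu(w)\le2^{-\gamma\lambda}$.

Define $\tau(r)=\Pr[\nu(F(X))\le2^{-r}]$. Choose an integer $r\ge0$ that maximizes $2^{\gamma r/4}\tau(r)$, and write $\tau=\tau(r)$. Then $\lfloor\gamma\lambda\rfloor\le r\le\lambda$ and $\tau\ge2^{-\gamma\lambda/4}$. Set $a=\gamma^2\lambda/32$, $d=\lceil\gamma\lambda/4\rceil$, and $b=\lfloor r-a+\log_2\tau\rfloor$. For large $m$ we have $1\le b\le\lambda$, and:

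$$2^a\le2^{r-b}\tau\le2^{a+1},\qquad\tau(r+d)\le2^{-\gamma d/4}\tau\le2^{-2a}\tau. \tag{19}$$

The first $4\lambda$ bits of a puzzle describe two affine maps of $\mathrm{GF}(2^\lambda)$. Restricting the first and truncating the second gives $G:\{0,1\}^r\to\{0,1\}^\lambda$ and $G':\{0,1\}^\lambda\to\{0,1\}^b$. For a uniform puzzle, the two maps are independent, and each has uniform, pairwise independent values. A solution is a string $x\in\{0,1\}^r$, padded to length $m$, such that $G'(F(G(x)))=0$.

(i) Let $Y$ count the solutions with $\nu(F(G(x)))\le2^{-r}$. Then $\mathbb E[Y]=2^{r-b}\tau\ge2^a$. Separating pairs $x\ne x'$ by whether $F(G(x))=F(G(x'))$ gives:

$$\mathbb E[Y(Y-1)]\le2^{2r}\big(\tau^22^{-2b}+\tau2^{-r}2^{-b}\big)=\mathbb E[Y]^2+\mathbb E[Y].$$

So $\mathrm{Var}[Y]\le2\,\mathbb E[Y]$, and $\Pr[Y=0]\le2^{1-a}$ by Chebyshev's inequality.

(ii) By Equation 19, a solution with $\nu(F(G(x)))\le2^{-r-d}$ exists with probability at most $2^{r-b}\tau(r+d)\le2^{1-a}$. Suppose that a circuit $\mathcal D$ of size at most $2^{\beta m}$ outputs some other solution with probability $\xi$. To invert $F$ at $w$, draw $(G,G')$ conditioned on $G'(w)=0$ and output $G(\mathcal D(G,G'))$. This succeeds with probability:

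$$\sum_w\nu(w)\,2^b\Pr\big[G'(w)=0,\ F(G(\mathcal D(G,G')))=w\big]\ge2^{b-r-d}\xi.$$

With its coins fixed by averaging, the inverter has size below $2^{\gamma\lambda}$. Hence $\xi\le2^{r-b+d-\gamma\lambda}\le2^{a+2-\gamma\lambda/2}\le2^{-a}$.

Both claims follow because $3\cdot2^{-a}\le2^{-\beta m}$ for large $m$. ∎

**Lemma 2.** *Fix an integer $d\ge1$ and $\eta>0$. Any statement about $d$ strings of at most $m$ bits that is decided by a circuit of size $\mathrm{poly}(m)$ has a test with error $\eta$.*

*Proof.* We use two published results.

*Proofs of proximity* ([6, Corollary 9.3], in the form of [9, Theorem 6]). There are a finite alphabet and $\kappa>0$ with the following property. Every circuit of size $T$ has a system of $\mathrm{poly}(T)$ two-variable constraints on its input bits and on auxiliary variables over that alphabet. Every accepted input extends to an assignment that satisfies all constraints. If an input has relative distance at least $\xi\in(0,1]$ from all accepted inputs, every extension violates at least a $\kappa\xi$ fraction.

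*Parallel repetition* [18]. If a two-prover one-round game has value at most $1-\xi$, then a number of parallel repetitions that depends only on $\xi$, $\eta$, and the answer length reduces the value to at most $\eta$.

Pad the strings to $m$ bits, and encode each with a binary linear code of length $O(m)$ and constant relative distance $\kappa'>0$. A circuit of size $\mathrm{poly}(m)$ accepts exactly the encodings of the tuples that satisfy the statement. The encoding of any other tuple has relative distance at least $\kappa'/d$ from these. Take the constraint system of this circuit.

The basic test draws a constraint and one of its two variables. The first prover receives the constraint and assigns both variables. The second receives the variable and assigns it. The digest of a string consists of the bits of its encoding that occur in the constraint, padded to two bits. The test accepts if the first answer satisfies the constraint and agrees with the digests and the second answer. When the statement is true, both provers answer from a satisfying assignment.

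Suppose that the statement is false. Assign the input variables by the actual encodings, and the auxiliary variables by the answers of the second prover. At least a $\kappa\kappa'/d$ fraction of the constraints are violated. On each of them, the first prover either fails the constraint or departs from this assignment, and is rejected with probability at least $1/2$. So for fixed strings we have a two-prover game with constant answer length and value at most $1-\kappa\kappa'/(2d)$. A constant number of parallel repetitions gives the required test. ∎

**Lemma 3.** *Suppose that the lists of a copy have length at most $\Lambda$ and are not solving. Then with probability at least $1-\delta$ over $\omega$, every transcript accepted at $\omega$ matches players of total weight at most $2\delta$.*

*Proof.* Suppose that an accepted transcript matches weight above $2\delta$. Call stage $s$ dense if at least $d_s=\delta W_s$ of its players are matched. The stages that are not dense contribute weight at most $\delta$ in total, and any two stages contribute at most $2/D=\delta$. So there are three dense stages. Since $d_s\ge C\ge2$, they contain a check all of whose players are matched. The test of this check therefore accepts the summaries of some listed replies.

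We bound the probability of this last event. Fix a check, and fix a position in $\{1,\dots,\Lambda\}$ for each of its players. Condition on the coins of all other checks.

The questions of $P\cup B$ are now fixed, because these players are in earlier stages than the provers. Their replies at the chosen positions are fixed as well. If one of these replies does not exist, the event cannot occur for these positions. Otherwise the statement is false, since the lists are not solving.

The only part of a prover's question that still varies is its own query in this check. So the answer at its chosen list position is a function of that query, which we define arbitrarily when the list is too short. Hence the test accepts with probability at most $\eta$. There are at most $\Gamma\Lambda^{C+d_D+2}$ choices of a check and positions, and Equation 6 completes the proof. ∎

**Lemma 4.** *Let $\mathcal S$ be a set of nodes such that, for each $u\in\mathcal S$, the ancestors of $u$ in $\mathcal S$ have total weight at most $3/H$. Then:*

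$$\Pr[\text{some node of }\mathcal S\text{ fires}]\le1-\exp\Big(-\frac1{H-4}\sum_{u\in\mathcal S}w_u\Big).$$

*Proof.* For $u\in\mathcal S$, let $E_u$ be the event that $u$ is marked and no ancestor of $u$ outside $\mathcal S$ is marked. The node $u$ fires exactly when $E_u$ holds and its ancestors in $\mathcal S$ are unmarked. These two events are independent, and the second has probability at least $1-3/H$ because $\theta_{h,j}\le w_j$. Since $u$ fires with probability $w_u/H$, we get $\Pr[E_u]\le w_u/(H-3)$.

Every $E_u$ is increasing in the marks inside $\mathcal S$ and decreasing in the marks outside $\mathcal S$. After we flip the bits inside $\mathcal S$, the complements of the $E_u$ are all increasing events of independent bits. By Harris's inequality [14], the probability that such events all hold is at least the product of their probabilities. Therefore:

$$\Pr[\text{no node of }\mathcal S\text{ fires}]\ge\prod_{u\in\mathcal S}\Big(1-\frac{w_u}{H-3}\Big)\ge\exp\Big(-\sum_{u\in\mathcal S}\frac{w_u}{H-4}\Big),$$

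where the last step uses $1-x\ge e^{-x/(1-x)}$ and $w_u\le1$. ∎

## B Learners That Spread Their Computation

**Proposition 1.** *Let $p$ be unknown, and let "polynomial" mean $\mathrm{poly}(N,\log t)$ in episode $t$. There are learners whose expected reward in episode $t$ converges to:*

*(a) $\max_{|A|=K}\mathbb E[f(A,\phi)]$, with polynomial memory and polynomial time per episode;*

*(b) $V^*$, with exponential random-access memory and polynomial time per episode;*

*(c) $V^*$, with polynomial memory and exponential time per episode.*

*Proof.* In episodes $1,4,9,\dots$, the learner samples the items in round-robin order in its first step. To keep the expected reward of these episodes from falling, it does so in episode $i^2$ only with probability $1/i$, independently. Every item is still sampled infinitely often almost surely, so the resulting estimates converge to $p$. The probability of exploring in episode $t$ tends to zero.

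For (a) and (b), a background process repeatedly freezes the current estimates and solves the problem for them. It advances by one machine step per episode. When the learner does not explore, it plays the last finished solution. In (a), the process enumerates all sets $A$ of size $K$ and evaluates:

$$\mathbb E[f(A,\phi)]=\frac1{|U|}\sum_{x\in U}\Big(1-\prod_{i\in A:\ x\in S_i}(1-p_i)\Big).$$

In (b), it fills in the dynamic programming table over the at most $3^L$ observations, and the learner looks up its actions. For (c), the learner evaluates the same recursion depth first at every step, using the current estimates. The depth is $K$ and all numbers have polynomial length, so polynomial space suffices.

Every background run finishes, so the estimates behind the played solutions converge to $p$. There are finitely many sets and deterministic policies, and their values are continuous in $p$. Hence, almost surely, all played solutions are optimal from some episode on. The claim follows by bounded convergence. ∎
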